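# Consistent Hierarchical Clustering of Arbitrary Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldridge, Belkin and Wang attached a cluster tree to every graphon, and showed how to recover it from a dense random graph when the graphon is piecewise Lipschitz. We solve the recovery problem without smoothness and for sparse graphs. Our starting point is the description of clustering methods as order-preserving projections, due to Culbertson, Guralnik and Stiller. We construct a polynomial-time estimator which, for every graphon, recovers the tree and its heights on all but $o(n)$ vertices as soon as the degree diverges. When the degree grows faster than $\log n$, the estimator with high probability makes no false merge, uniformly over all graphons. Among compact graphons, we characterize those for which an estimator with this guarantee can place every vertex correctly at all such degrees. Finally, we show that exceptional vertices are unavoidable in general, and that neither degree condition can be relaxed.

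## 1. Introduction

A statistical theory of hierarchical clustering must say which tree a population has and whether a sample reveals it. For densities, this program goes back to Hartigan [16], and efficient consistent procedures were given by Chaudhuri, Dasgupta, Kpotufe and von Luxburg [7].

The corresponding theory for networks was founded by Eldridge, Belkin and Wang [13]. They defined the cluster tree of an arbitrary graphon and encoded its heights in a function called the *mergeon*. They proved that single linkage, applied to a variant of neighborhood smoothing [22], is consistent for dense graphs drawn from piecewise Lipschitz graphons. This leaves open whether the tree can be learned in the generality in which it is defined. It also leaves open the case of sparse graphs, which they suggested for future work.

Later results have not filled this gap. Hierarchies can be recovered in sparse block models [12, 19], but these methods use the block structure. Edge probabilities can be estimated in the mean without smoothness [4, 6], and there are assumption-free results for block approximations [8] and for clusterings defined by continuous graph statistics [10]. The mergeon, however, is discontinuous in both the mean and the cut norm, since an arbitrarily thin bridge can join two large clusters. The argument of [13] avoids this by estimating every edge probability accurately, which is impossible for general graphons.

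In another direction, Carlsson and Mémoli [5] studied single linkage axiomatically. Culbertson, Guralnik and Stiller [9] then identified a broad class of clustering methods with projections onto classes of weights closed under pullbacks and suprema. Such a projection is determined by the order on weights, and single linkage is the one generated by cuts.

We use this order structure in place of continuity. The mergeon is the least dendrogram above the graphon, so single linkage applied to *any* weight below the mergeon stays below it. It therefore suffices to certify enough links, and most pairs need not be estimated at all. The certificates come from a second projection, onto a convex class closed under pullbacks and under cutting. This projection removes noise while respecting every cut of the unknown graphon.

The resulting estimator satisfies a one-sided bound uniformly over all graphons (Theorem 17). For every graphon it converges on all but $o(n)$ vertices once the degree diverges (Theorem 20). At superlogarithmic degree it converges on all vertices for a class that strictly contains the class of [13] (Theorem 23). Section 4 also gives the matching impossibility results.

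Several ingredients are borrowed. The decomposition of a graphon into components appears in [3, 18]. One-sided inference for discontinuous functionals is due to Donoho [11]. Max-norm constraints were used for clustering in [17], and Grothendieck's inequality was applied to sparse random graphs in [15]. Refining a rough clustering on held-out edges is standard for block models [1].

### 1.1. Weights and Dendrograms

We work with similarities, so the order of [9] is reversed.

**Definition 1.** A **weight** on a countable set assigns a number $u_{ij}=u_{ji}\in[0,1]$ to each pair of distinct points. Inequalities between weights refer to these pairs. A weight is a **dendrogram** if, with the convention $u_{ii}=1$,
$$u_{ik}\ge\min\{u_{ij},u_{jk}\}\quad\text{for all }i,j,k.$$
Its clusters at level $\lambda$ are the classes of the equivalence relation $u_{ij}\ge\lambda$.

Dendrograms are closed under pullbacks and pointwise infima. They thus form a clustering domain in the sense of [9], whose canonical projection is the following.

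**Definition 2** (Single Linkage). The least dendrogram above a weight $u$ is denoted $\mathcal E(u)$. Explicitly, $\mathcal E(u)_{ij}$ is the supremum, over finite simple paths from $i$ to $j$, of the smallest weight on the path. In particular,
$$u\le v\ \text{ and }\ v\text{ a dendrogram}\quad\Longrightarrow\quad u\le\mathcal E(u)\le v.\tag{1}$$

## 2. Clustering a Graphon: Mergeons

**Definition 3.** A **graphon** is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$. Let $x_1,x_2,\dots$ be independent uniform labels in $[0,1]$. Put $P_{ij}=W(x_i,x_j)$ for $i\ne j$, and $P_{ii}=0$. Given the labels and a sparsity $\rho=\rho_n\in(0,1]$, join distinct $i,j\le n$ independently with probability $\rho P_{ij}$. We write $A$ for the adjacency matrix and $d=n\rho$ for the degree parameter.

We observe $A$ and not the labels. The number $\rho$, which fixes the unit of height, is given. The model of [13] is the case $\rho=1$.

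Throughout, $\mathbb D$ is the set of dyadic rationals in $[0,1)$, and $C$ denotes absolute constants. We write $W_x=W(x,\cdot)$ and $h(x)=\operatorname{ess\,sup}W_x$. "With high probability" means with probability tending to one.

**Definition 4.** A **$\lambda$-cut** is a measurable $S\subseteq[0,1]$ such that $W\le\lambda$ almost everywhere on $S\times S^c$. The $\lambda$-cuts are closed under complements and countable unions, so they form a $\sigma$-algebra. Its atoms of positive measure, of which there are at most countably many, are the **$\lambda$-clusters**.

**Lemma 5.** *The following hold up to null sets.*

1. *If $W(x,y)>\lambda$, then $x$ and $y$ lie in the same $\lambda$-cluster.*
2. *The union of the $\lambda$-clusters is $\{h>\lambda\}$.*
3. *A set of positive measure that is split by no $\lambda$-cut lies in a single $\lambda$-cluster.*

*Proof.* Let $Z$ be the complement of the union of the clusters. It contains no atom, so for each $\eta>0$ it can be partitioned into finitely many $\lambda$-cuts of measure at most $\eta$. This gives (3). It also shows that $\{W>\lambda\}\cap Z^2$ has measure at most $\eta$, and hence is null. Since $Z$ and the clusters are $\lambda$-cuts, (1) follows, and $h\le\lambda$ almost everywhere on $Z$. Conversely, every measurable subset of $\{h\le\lambda\}$ is a $\lambda$-cut, so this set meets each atom in a null set. ∎

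For $\lambda<\mu$ every $\lambda$-cut is a $\mu$-cut, so each $\mu$-cluster lies in a $\lambda$-cluster up to a null set. We remove one null set from all clusters at levels in $\mathbb D$. After this, the inclusions are exact, distinct $\lambda$-clusters are disjoint, and $h>\lambda$ on each $\lambda$-cluster.

**Definition 6.** The **mergeon** of $W$ is
$$M(x,y)=\sup\{\lambda\in\mathbb D: x,y\text{ lie in the same }\lambda\text{-cluster}\},\qquad\sup\emptyset=0.$$
For $i\ne j$ we write $M_{ij}=M(x_i,x_j)$.

By nestedness, $(M_{ij})$ is a dendrogram. By Lemma 5, almost surely
$$P_{ij}\le M_{ij}\le h(x_i)\qquad(i\ne j).\tag{2}$$

*Remark 7.* In [13], a set is connected at level $\lambda$ if it cannot be split into two parts of positive measure with $W<\lambda$ almost everywhere between them. The clusters at level $\lambda$ are the essentially maximal sets connected at all lower levels. Each of our $\lambda$-clusters is connected at level $\lambda$, and so lies in such a cluster. Conversely, their clusters at a level $\mu>\lambda$ are split by no $\lambda$-cut, and so lie in $\lambda$-clusters. Hence any mergeon in their sense equals $M$ almost everywhere.

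**Proposition 8** (The Mergeon as a Projection). *On the infinite sample, $(M_{ij})=\mathcal E(P)$ almost surely.*

*Proof.* The inequality $\mathcal E(P)\le M$ follows from (1) and (2). For the converse, fix $\lambda\in\mathbb D$ and a $\lambda$-cluster $Y$. Let $H_1$ be the indicator of $\{W>\lambda\}$, and define
$$H_{\ell+1}(x,z)=\int H_\ell(x,y)H_1(y,z)\,dy,\qquad S_x=\{z: H_\ell(x,z)>0\text{ for some }\ell\}.$$
If $z\notin S_x$, then $H_1(y,z)=0$ for almost every $y\in S_x$. Thus $S_x$ is a $\lambda$-cut. For almost every $x\in Y$ it meets $Y$ in positive measure, by Lemma 5, and therefore contains almost all of $Y$.

Almost surely, then, $x_i,x_j\in Y$ implies $H_\ell(x_i,x_j)>0$ for some $\ell$. Given $x_i$ and $x_j$, this number is the probability that $\ell-1$ further labels form a path from $i$ to $j$ with all weights above $\lambda$. There are infinitely many independent trials, so $\mathcal E(P)_{ij}\ge\lambda$ almost surely. ∎

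**Definition 9.** Fix a sequence $\rho_n$. An **estimator** assigns to the graph a dendrogram $\widehat M$ on $\{1,\dots,n\}$. It is

- **consistent** for $W$ if $\max_{i\ne j}|\widehat M_{ij}-M_{ij}|\to0$ in probability;
- **almost consistent** for $W$ if, for each $\varepsilon>0$, with high probability $|\widehat M-M|\le\varepsilon$ on all pairs from some set of at least $(1-\varepsilon)n$ vertices;
- **honest** if $\sup_W\Pr_W(\widehat M_{ij}>M_{ij}\text{ for some }i\ne j)\to0$, the supremum being over all graphons.

*Remark 10.* The *merge distortion* of a hierarchy [13] is the largest difference between $M_{ij}$ and the minimum of $M$ on the smallest cluster containing $i$ and $j$. Suppose $|\widehat M-M|\le\varepsilon$. Any $k,l$ in that cluster of $\widehat M$ satisfy $M_{kl}\ge\widehat M_{ij}-\varepsilon\ge M_{ij}-2\varepsilon$, so the merge distortion is at most $2\varepsilon$. Our notion of consistency therefore implies theirs.

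*Example 11* (A Thin Bridge). Let $W$ equal $1$ within each half of $[0,1]$ and $0$ between the halves, so that $M=W$. Now reset $W(x,y)=1$ whenever $\min\{x,y\}<n^{-2}$. The mergeon becomes identically $1$, while the law of the graph changes by at most $1/n$ in total variation. No two-sided guarantee can thus be uniform over graphons, and this is why honesty is one-sided.

## 3. Estimation by Projection

### 3.1. Projections

For matrices indexed by a set $V$ of size $N$, we use the normalized quantities
$$\langle B,B'\rangle=\frac1{N^2}\sum_{i,j}B_{ij}B'_{ij},\qquad\|B\|_1=\frac1{N^2}\sum_{i,j}|B_{ij}|,\qquad\|B\|_\square=\frac1{N^2}\max_{\sigma,\sigma'\in\{\pm1\}^V}\sigma^{\mathsf T}B\sigma',$$
and $\|B\|_2^2=\langle B,B\rangle$. Subtraction of a scalar and the positive part $B_+$ are taken entrywise.

**Definition 12.** For $m\ge2$, let $\mathcal K_m(V)$ consist of the symmetric matrices $K\in[0,1]^{V\times V}$ of the form $K_{ij}=\xi_i\cdot\zeta_j$, where $\xi_i,\zeta_j$ are Euclidean vectors of squared length at most $m$. Let $\Pi B$ be the point of $\mathcal K_m(V)$ nearest to $B$ in $\|\cdot\|_2$.

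The vector condition says that $K$ is the off-diagonal block of a positive semidefinite matrix with diagonal at most $m$. Hence $\mathcal K_m(V)$ is compact and convex, and $\Pi$ is well defined and commutes with permutations of $V$. As the objective is strongly convex in $K$, the ellipsoid method [14] approximates $\Pi B$ entrywise in polynomial time.

**Proposition 13** (Properties of the Projection).

1. *If $B_{ij}\le0$ whenever $i,j$ lie in different classes of some partition of $V$, then $(\Pi B)_{ij}=0$ for all such $i,j$.*
2. *$\|\Pi B-\Pi B'\|_2^2\le4m\|B-B'\|_\square$.*
3. *If all $|B_{ij}|\le1$, then $\|\Pi B-B_+\|_2^2\le4\|L-B_+\|_1$ for every $L\in\mathcal K_m(V)$.*

*Proof.* (1) Take orthonormal vectors $e_{[i]}$ indexed by the classes. In a representation of $\Pi B$, replace $\xi_i$ and $\zeta_j$ by $\xi_i\otimes e_{[i]}$ and $\zeta_j\otimes e_{[j]}$. This sets the entries between classes to zero and keeps the others. The new matrix lies in $\mathcal K_m(V)$ and is no farther from $B$, so it equals $\Pi B$.

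(2) Projection onto a closed convex set satisfies
$$\|\Pi B-\Pi B'\|_2^2\le\langle B-B',\Pi B-\Pi B'\rangle.$$
Grothendieck's inequality, whose real constant is less than $2$, states that $|\langle E,K\rangle|\le2m\|E\|_\square$ for every real matrix $E$ and every $K\in\mathcal K_m(V)$; see [15]. Apply it to $\Pi B$ and to $\Pi B'$.

(3) For real $b$ and $k\ge0$ we have $(k-b_+)^2\le(b-k)^2-(b-b_+)^2$. Therefore
$$\|\Pi B-B_+\|_2^2\le\|B-\Pi B\|_2^2-\|B-B_+\|_2^2\le\|B-L\|_2^2-\|B-B_+\|_2^2.$$
The last expression is at most $4\|L-B_+\|_1$, by factoring the difference of squares in each entry. ∎

Property (1) holds exactly for every $m$, however poorly $\mathcal K_m(V)$ approximates the graphon. Thus only noise can create a link across a cut, and the size of the noise is known.

**Lemma 14.** *If $V\subseteq\{1,\dots,n\}$ is a fixed set of size $N\ge n/3$ and $d\ge1$, then on $V$ we have $\mathbb E\|A/\rho-P\|_\square\le C/\sqrt d$.*

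*Proof.* Condition on the labels. For fixed signs, $\sigma^{\mathsf T}(A-\rho P)\sigma'$ is a sum over unordered pairs of independent centered terms. They are bounded by $2$ and have total variance at most $2\rho N^2$. By Bernstein's inequality and a union bound, the maximum over signs exceeds $C(\sqrt{\rho N^2u}+u)$ with probability at most $4^Ne^{-u}$. Its expectation is thus at most $C(\sqrt{\rho N^3}+N)$. Divide by $\rho N^2$. ∎

### 3.2. Single linkage on certified links

Let $m\ge2$ be a power of two with $m^{14}\le d$, and put $\Lambda=\{0,1/m,\dots,1-1/m\}$. Call the vertices $1,\dots,2m$ **anchors**. Let $V(k)$ be the set of vertices with the same parity as $k$.

**Definition 15** (The Estimator).

1. For each $\lambda\in\Lambda$ and each parity class $V$, compute from $A|_{V\times V}$ alone a matrix $\widehat K^\lambda\in[0,1]^{V\times V}$ that is entrywise within $1/(8m)$ of $\Pi(A|_{V\times V}/\rho-\lambda)$.

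2. For an anchor $k$ and a vertex $i\ne k$, put
$$t^\lambda_{ik}=\begin{cases}\dfrac1{|V(k)|}\displaystyle\sum_{j\in V(k)}(A_{ij}/\rho-\lambda)\widehat K^\lambda_{kj}&\text{if }i\notin V(k),\\[2mm]\widehat K^\lambda_{ki}&\text{if }i\in V(k)\text{ is an anchor},\\ 0&\text{otherwise.}\end{cases}$$
Let $w_{ik}$ be the largest $\lambda\in\Lambda$ with $t^\lambda_{ik}>1/m$, or $0$ if there is none.

3. For distinct anchors $k,l$, let $b_{kl}$ be the $\lceil n/m^3\rceil$-th largest of the numbers $\min\{w_{ik},w_{il}\}$, as $i$ ranges over the non-anchors. Put $c_{kl}=\max\{w_{kl},w_{lk},b_{kl}\}$.

4. For each non-anchor $i$, choose an anchor $a(i)$ maximizing $w_{ik}$, and give the pair $\{i,a(i)\}$ the weight $c_{i\,a(i)}=w_{i\,a(i)}$. Set $c=0$ on all remaining pairs.

5. Output $\widehat M=\mathcal E(c)$.

The procedure runs in polynomial time. At level $\lambda$, the sets $\{i:w_{ik}\ge\lambda\}$ are overlapping clusters. Steps 3 and 4 prevent a few misplaced vertices from chaining them together.

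For the analysis, let $K^\lambda=\Pi(P|_{V\times V}-\lambda)$ on each parity class $V$. Let $\mathcal A$ be the event that, for all $\lambda\in\Lambda$ and all distinct anchors $k,l$ of equal parity,
$$\frac1{|V(k)|}\sum_{j\in V(k)}|\widehat K^\lambda_{kj}-K^\lambda_{kj}|\le\frac1{4m}\qquad\text{and}\qquad|\widehat K^\lambda_{kl}-K^\lambda_{kl}|\le\frac1{4m}.$$
Call a vertex $i$ **quiet** if, for all $\lambda\in\Lambda$ and all anchors $k$ of the opposite parity,
$$\Big|\frac1{|V(k)|}\sum_{j\in V(k)}(A_{ij}/\rho-P_{ij})\widehat K^\lambda_{kj}\Big|\le\frac1{4m},$$
and **noisy** otherwise. On $\mathcal A$, for quiet $i$ and such $k$, we have
$$|t^\lambda_{ik}-\tau^\lambda_{ik}|\le\frac1{2m},\qquad\text{where}\quad\tau^\lambda_{ik}=\frac1{|V(k)|}\sum_{j\in V(k)}(P_{ij}-\lambda)K^\lambda_{kj}.\tag{3}$$

**Lemma 16.** *With probability at least $1-C/m$, the event $\mathcal A$ holds, all anchors are quiet, and fewer than $n/m^3$ vertices are noisy. If $m^{14}\le d/\log n$, we may also require that no vertex be noisy.*

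*Proof.* Fix $\lambda$ and $V$, and let $D=\Pi(A|_{V\times V}/\rho-\lambda)-K^\lambda$. Proposition 13(2) and Lemma 14 give $\mathbb E\|D\|_2^2\le Cm/\sqrt d$. The law of $D$ is invariant under permutations of $V$. Hence the mean square of any fixed row, and the square of any fixed off-diagonal entry, have expectation at most $2\mathbb E\|D\|_2^2$.

The event $\mathcal A$ holds if at most $2m^3$ specified quantities of this kind are each at most $1/(8m)^2$. By Markov's inequality, it fails with probability at most $Cm^6/\sqrt d\le C/m$.

Next, condition on the labels and on the edges inside $V(k)$. This fixes $\widehat K^\lambda$ on $V(k)$ and leaves the edges from $i\notin V(k)$ independent. The sum $\sum_j(A_{ij}-\rho P_{ij})\widehat K^\lambda_{kj}$ has terms bounded by $1$ and variance at most $\rho|V(k)|$. Since $|V(k)|\ge n/3$, Bernstein's inequality and a union bound over $(\lambda,k)$ give
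$$\Pr(i\text{ is noisy})\le p:=2m^2\exp\!\big(-d/(105m^2)\big).$$
The two conditions on noisy vertices therefore fail with probability at most $(2m+m^3)p\le C/m$. If $d\ge m^{14}\log n$, then $np\le2m^2n^{-38}\le C/m$. ∎

**Theorem 17** (No False Merges). *For every graphon, with probability at least $1-C/m$, we have $\widehat M_{ij}\le M_{ij}$ for all $i,j$ outside a set of fewer than $n/m^3$ vertices. If $m^{14}\le d/\log n$, this set is empty.*

*Proof.* Work on the event of Lemma 16. We first show that
$$w_{ik}\le M_{ik}\quad\text{for every quiet }i\text{ and every anchor }k\ne i.\tag{4}$$
Suppose $\lambda\in\Lambda$ and $M_{ik}<\lambda$. Partition $V(k)$ by the relation $M_{jj'}\ge\lambda$. By (2), the matrix $P-\lambda$ is negative between classes. Proposition 13(1) then gives $K^\lambda_{kj}=0$ whenever $M_{kj}<\lambda$.

If $i\in V(k)$, it follows that $t^\lambda_{ik}\le1/(4m)$. If $i\notin V(k)$, consider a $j$ with $K^\lambda_{kj}>0$. Then $M_{kj}\ge\lambda>M_{ik}$, so $P_{ij}\le M_{ij}<\lambda$. Hence $\tau^\lambda_{ik}\le0$, and (3) gives $t^\lambda_{ik}\le1/(2m)$. In both cases the test at level $\lambda$ fails, which proves (4).

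For anchors $k\ne l$, at least $n/m^3$ vertices $i$ satisfy $\min\{w_{ik},w_{il}\}\ge b_{kl}$. One of them is quiet, so $b_{kl}\le\min\{M_{ik},M_{il}\}\le M_{kl}$. Thus $c\le M$ on all pairs of quiet vertices.

A non-anchor has at most one link of positive weight, so it cannot be interior to a simple path of positive links. On the quiet vertices, $\widehat M$ is therefore the projection of the restriction of $c$. Now (1) gives $\widehat M\le M$ there. ∎

### 3.3. Convergence for every graphon

We now let $m=m_n\to\infty$, still with $m^{14}\le d$. The event of Lemma 16 then holds with high probability, and each fixed $\lambda\in\mathbb D$ eventually belongs to $\Lambda$. Put
$$T_\lambda(x,z)=\int(W(x,y)-\lambda)\,(W(z,y)-\lambda)_+\,dy.$$
Directly from the definition,
$$T_\lambda(x,z)\ge\int(W(x,y)-\lambda)_+^2\,dy-\|W_x-W_z\|_{L^1}.\tag{5}$$
Say that $i$ is **$(\lambda,r)$-covered by $k$** if $k\le2r$, the parities of $i$ and $k$ differ, and $T_\lambda(x_i,x_k)\ge1/r$.

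**Lemma 18.** *Fix $\lambda\in\mathbb D$ and a positive integer $r$.*

1. *For almost every $x$ with $h(x)>\lambda$, the set $\{z:T_\lambda(x,z)>0\}$ has positive measure.*
2. *For fixed distinct $k,l$ of equal parity, $\Pr(P_{kl}>\lambda\text{ and }c_{kl}<\lambda)\to0$.*
3. *With high probability, $\lambda\le w_{ik}\le M_{ik}$ whenever a quiet vertex $i$ is $(\lambda,r)$-covered by $k$.*

*Proof.* (1) Since $L^1$ is separable, almost every row $W_x$ lies in the support of the distribution of rows. Every ball around it then contains the rows of a set of positive measure. When $h(x)>\lambda$, the integral in (5) is positive, and the claim follows.

(2) Approximate $(W-\lambda)_+$ within $\eta$ in $L^1$ by a symmetric $[0,1]$-valued step function with $s$ parts. Its pullback to $V$ along the labels lies in $\mathcal K_m(V)$ once $m\ge s$. Indeed, take $\xi_i$ to be the indicator vector of the part containing $x_i$, and $\zeta_j$ to be the corresponding column of values. Proposition 13(3) gives
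$$\mathbb E\|K^\lambda-(P-\lambda)_+\|_2^2\le4(\eta+1/|V|).$$
As $\eta$ is arbitrary, the left side tends to zero. By permutation invariance, so do the expected mean square of a fixed row and the expected square of a fixed off-diagonal entry. Together with $\mathcal A$, this shows that $t^\lambda_{lk}\to(P_{kl}-\lambda)_+$ in probability. The threshold $1/m$ tends to zero, which proves (2).

(3) Fix $k\le2r$. The convergence of row $k$ shows that, uniformly in $i\notin V(k)$,
$$\tau^\lambda_{ik}=\frac1{|V(k)|-1}\sum_{j\in V(k)\setminus\{k\}}(P_{ij}-\lambda)(P_{kj}-\lambda)_++o_P(1).$$
Given $x_i$ and $x_k$, the summands are independent, lie in $[-1,1]$, and have mean $T_\lambda(x_i,x_k)$. By Hoeffding's inequality and a union bound over $i$, we get $\max_i|\tau^\lambda_{ik}-T_\lambda(x_i,x_k)|\to0$ in probability. By (3), with high probability every quiet $i$ covered by $k$ has $t^\lambda_{ik}\ge1/(2r)>1/m$. Hence $w_{ik}\ge\lambda$. The upper bound is (4). ∎

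Call a vertex $i$ **faithful** if $\widehat M_{ik}\ge w_{ik}$ for every anchor $k\ne i$. Anchors are faithful by construction. If a non-anchor $i$ violates the inequality at $k$, then $k\ne a(i)$, and the path $i,a(i),k$ shows that
$$b_{a(i)k}<w_{ik}=\min\{w_{i\,a(i)},w_{ik}\}.$$
For each pair of anchors this holds for fewer than $n/m^3$ vertices. So at most $2n/m$ vertices are unfaithful.

**Lemma 19.** *Fix $\lambda\in\mathbb D$, $r$ and $\varepsilon>0$. With high probability, all quiet, faithful, $(\lambda,r)$-covered vertices $i,j$ with $M_{ij}\ge\lambda$ satisfy $\widehat M_{ij}\ge\lambda-\varepsilon$.*

*Proof.* We first claim that, for fixed $k,l$,
$$(M_{kl}-\widehat M_{kl})_+\to0\quad\text{in probability}.\tag{6}$$
Suppose the parities agree, and let $\eta>0$. Apply Proposition 8 to the labels of that parity. There is a fixed $R$ such that, with probability at least $1-\eta$, some path from $k$ to $l$ through such indices at most $R$ has all its $P$-weights at least $M_{kl}-\eta$. Lemma 18(2), applied on a fine finite grid of levels, gives $c\ge P-\eta$ on all these pairs with high probability. This proves (6) for equal parities.

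Suppose the parities differ, and let $\mu\in\mathbb D$. On the event $M_{kl}>\mu$ we have $h(x_k)>\mu$. By Lemma 18(1), outside an event of probability at most $\eta$, the vertex $k$ is then $(\mu,R)$-covered by some $k'$, where $R$ is a large constant. Lemma 18(3) gives $\mu\le w_{kk'}\le M_{kk'}$ with high probability, and hence $M_{k'l}\ge\mu$. The first case now yields
$$\widehat M_{kl}\ge\min\{w_{kk'},\widehat M_{k'l}\}\ge\mu-\eta.$$
Letting $\mu$ run over a fine finite grid proves (6).

Finally, let $k,l\le2r$ cover $i,j$ respectively. By Lemma 18(3), we have $M_{ik},M_{jl}\ge\lambda$, so $M_{kl}\ge\lambda$. With high probability, (6) gives $\widehat M_{kl}\ge M_{kl}-\varepsilon$ for all $k,l\le2r$ at once. Faithfulness gives $\widehat M_{ik},\widehat M_{jl}\ge\lambda$, and the dendrogram inequality finishes the proof. ∎

**Theorem 20** (Universal Recovery). *Suppose $n\rho_n\to\infty$, and choose $m\to\infty$ with $m^{14}\le n\rho_n$. Then $\widehat M$ is almost consistent for every graphon.*

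*Proof.* Fix $\varepsilon=2^{-s}$ and let $\Gamma=\{0,\varepsilon,\dots,1-\varepsilon\}$. Call $i$ *missed* if, for some $\lambda\in\Gamma$, we have $h(x_i)>\lambda$ but $i$ is not $(\lambda,r)$-covered. For $i>2r$, the probability of this depends on neither $i$ nor $n$. It tends to zero as $r\to\infty$, by Lemma 18(1) and dominated convergence. Fix $r$ making it at most $\varepsilon^2$. With probability at least $1-\varepsilon$, at most $\varepsilon n+2r$ vertices are missed.

Discard the missed, noisy and unfaithful vertices. With high probability the last two groups have size $o(n)$, and $\widehat M\le M$ on what remains by the proof of Theorem 17.

Let $i\ne j$ be remaining vertices with $M_{ij}>0$, and let $\lambda$ be the largest element of $\Gamma$ strictly below $M_{ij}$. By (2), both vertices are $(\lambda,r)$-covered. Lemma 19 gives $\widehat M_{ij}\ge\lambda-\varepsilon\ge M_{ij}-2\varepsilon$.

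Thus, with probability at least $1-\varepsilon-o(1)$, the error is at most $2\varepsilon$ outside $\varepsilon n+o(n)$ vertices. Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎

## 4. Thick Graphons and the Role of Exceptional Vertices

Theorem 20 allows a vanishing fraction of the vertices to be misplaced. We now ask when this allowance can be dropped.

### 4.1. Thickness

**Definition 21.** A graphon is **compact** if, outside a null set, its rows form a totally bounded subset of $L^1$ (compare [20]). It is **thick** if for all $0\le\lambda<\mu$ there is a $\delta>0$ such that
$$\int(W(x,y)-\lambda)_+\,dy\ge\delta\quad\text{for almost every }x\text{ with }h(x)>\mu.$$

*Example 22.* Every uniform limit of step functions is compact and thick. Compactness is immediate. For thickness, approximate $W$ within $\eta=(\mu-\lambda)/3$ by a step function whose parts have positive measure. If $h(x)>\mu$, then $W_x\ge\lambda+\eta$ on an entire part.

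This covers all continuous graphons, with any modulus of continuity, and the piecewise Lipschitz graphons of [13]. The indicator that two points of a circle lie within a fixed positive distance is also compact and thick, because its rows are rotations of one another.

**Theorem 23** (Recovery of All Vertices). *Suppose $n\rho_n/\log n\to\infty$, and choose $m\to\infty$ with $m^{14}\le n\rho_n/\log n$. Then $\widehat M$ is honest, and it is consistent for every compact thick graphon.*

*Proof.* Honesty is Theorem 17. With high probability all vertices are quiet, and it remains to bound $\widehat M$ from below.

Take $\varepsilon$ and $\Gamma$ as before, and put $X_\lambda=\{h>\lambda+\varepsilon\}$ for $\lambda\in\Gamma$. By thickness and the Cauchy–Schwarz inequality, there is a $\delta>0$ such that the integral in (5) is at least $\delta^2$ almost everywhere on each $X_\lambda$. By compactness, we can partition each $X_\lambda$, up to a null set, into finitely many cells of positive measure whose rows have $L^1$-diameter at most $\delta^2/2$.

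Choose $r\ge2/\delta^2$ so large that, with probability at least $1-\varepsilon$, every cell contains labels of both parities among $x_1,\dots,x_{2r}$. By (5), every vertex with label in $X_\lambda$ is then $(\lambda,r)$-covered.

Write $i^*=i$ for anchors and $i^*=a(i)$ otherwise. Suppose $i\ne j$ and $M_{ij}>\lambda+3\varepsilon$ with $\lambda\in\Gamma$. Then $x_i,x_j\in X_{\lambda+2\varepsilon}$. Lemma 18(3), the choice of $a(i)$, and honesty give
$$M_{ii^*}\ge\widehat M_{ii^*}\ge\lambda+2\varepsilon,$$
and likewise for $j$. Hence $M_{i^*j^*}\ge\lambda+2\varepsilon$.

If $i^*\ne j^*$, their labels lie in $X_\lambda$ by (2). Both are anchors and so are faithful, and Lemma 19 gives $\widehat M_{i^*j^*}\ge\lambda-\varepsilon$. This inequality is trivial if $i^*=j^*$. In either case $\widehat M_{ij}\ge\lambda-\varepsilon$.

Taking the largest admissible $\lambda$ yields $\widehat M_{ij}\ge M_{ij}-5\varepsilon$. If there is no admissible $\lambda$, then $M_{ij}\le3\varepsilon$ and the bound is automatic. It therefore holds for all pairs with probability at least $1-\varepsilon-o(1)$. ∎

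**Theorem 24** (Necessity of Thickness). *If $W$ is not thick, there is a sequence $\rho_n$ with $n\rho_n/\log n\to\infty$ for which no honest estimator is consistent for $W$.*

*Proof.* Thickness fails for some $\lambda<\mu$. Raising $\lambda$ and lowering $\mu$, we may take both in $\mathbb D$. By Lemma 5(2), for every integer $s\ge1$ there is a set $X_s$ of positive measure, contained in one $\mu$-cluster, on which
$$\int(W(x,y)-\lambda)_+\,dy\le1/s.$$
Let $s=s_n\le\log n$ tend to infinity so slowly that $X=X_s$ has measure $|X|\ge n^{-1/2}$ for large $n$. Put $\rho=s\log n/(8n)$, so that $\rho\to0$ and $n\rho/\log n\to\infty$.

Let $\mathbb P$ be the joint law of the first $n$ labels and the graph. Define $\mathbb Q_i$ in the same way, except that $x_i$ is uniform on $X$ and the edges at $i$ have probabilities $\rho\min\{P_{ij},\lambda\}$. Put $\mathbb Q=n^{-1}\sum_i\mathbb Q_i$ and $L_i=d\mathbb Q_i/d\mathbb P$.

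When an edge probability $0<p\le1/2$ is lowered to $p'$, its likelihood ratio has second moment
$$1+\frac{(p-p')^2}{p(1-p)}\le1+2(p-p').$$
For $i\ne j$, the ratios $L_i$ and $L_j$ share only the edge $ij$. Consequently,
$$\mathbb E_{\mathbb P}L_i^2\le|X|^{-1}(1+2\rho/s)^n\le n^{3/4},\qquad\mathbb E_{\mathbb P}L_iL_j\le1+2\rho.$$
Thus $\chi^2(\mathbb Q\,\|\,\mathbb P)\le n^{-1/4}+2\rho$, and the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.

Suppose an estimator $\widetilde M$ is consistent for $W$. Let $\mathcal B$ be the event that every $i$ with $x_i\in X$ has $\widetilde M_{ij}>\lambda$ for some $j\ne i$. Under $\mathbb P$, with high probability at least two labels fall in $X$, and any two such labels have merge height at least $\mu$. Hence $\mathbb P(\mathcal B)\to1$, and so $\mathbb Q(\mathcal B)\to1$.

Now form a new label space from $[0,1]$, with mass $1-1/n$, and a disjoint copy $X'$ of $X$, with mass $1/n$. Pull $W$ back to this space and truncate it at $\lambda$ on every pair that meets $X'$. After a measure-preserving parametrization by $[0,1]$, this is a graphon $W'_n$.

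With probability at least $1/e$, exactly one label falls in $X'$. Conditional on this, the graph and the labels mapped back to $[0,1]$ have law $\mathbb Q$. By (2), all true merge heights of the exceptional vertex are at most $\lambda$, so $\mathcal B$ entails a false merge. Under $W'_n$, the estimator therefore makes a false merge with probability at least $1/e-o(1)$. It is not honest. ∎

**Corollary 25.** *A compact graphon is thick if and only if, for every sequence $\rho_n$ with $n\rho_n/\log n\to\infty$, some honest estimator is consistent for it. The estimator of Definition 15 serves for all such graphons at once.* ∎

### 4.2. Examples of impossibility

The next example shows that universal consistency in the original sense of [13] is impossible. It does not assume honesty, and it applies even to an estimator that knows the graphon.

*Example 26* (Small Clusters). Let $\rho=1$ and $I_k=(2^{-k},2^{1-k}]$ for $k\ge2$. Let $W=3/4$ on $\bigcup_kI_k^2$ and $W=1/2$ elsewhere, so that $M=W$. We claim that every method has merge distortion at least $1/4$ with probability bounded away from zero.

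Choose $k$ with $1\le n2^{-k}<2$. With probability bounded below, exactly two labels fall in $I_k$. Unless this pair is itself a cluster of the output, the smallest cluster containing it has a third vertex, and the distortion is at least $1/4$.

Condition on there being exactly two such labels, on the set $U$ of vertices with labels in $I_k\cup(1/2,1]$, and on the labels outside $U$. The pair is then uniform among the pairs in $U$. If its edge probability were $1/2$, it would be independent of the graph, and the true law has density at most $3/2$ relative to that one. A hierarchy has at most $|U|/2$ two-element clusters inside $U$. So the pair is a cluster with probability at most
$$\frac32\cdot\frac{|U|/2}{\binom{|U|}2}=\frac3{2(|U|-1)}.$$
Since $|U|\ge n/3$ with high probability, the claim follows.

*Example 27* (The Degree Conditions). Let $W$ equal $1/2+\eta$ within each half of $[0,1]$ and $1/2$ between the halves. Thresholding a consistent estimator at $1/2+\eta/2$ recovers the two blocks exactly. Thresholding an almost consistent one recovers them up to $o(n)$ vertices.

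The limits of these tasks in the symmetric two-block model are known [1, 2, 21]. For edge probabilities $a/n$ and $b/n$ with $a,b$ fixed, recovery up to $o(n)$ vertices is impossible. For edge probabilities $a\log n/n$ and $b\log n/n$, exact recovery is impossible when $|\sqrt a-\sqrt b|<\sqrt2$.

Given any constant $\kappa>0$, we may take $\eta$ small enough for the second condition to hold with $a=\kappa(1/2+\eta)$ and $b=\kappa/2$. Hence no estimator achieves the conclusion of Theorem 20 at $n\rho=\kappa$, or that of Theorem 23 at $n\rho=\kappa\log n$.

### 4.3. Discussion: Projections and practical clustering

These results determine when the cluster tree can be learned, but they do not give optimal rates. The exponent $14$ comes from simple union bounds, and the estimator solves $2m$ semidefinite programs. We also assume that the graphon is bounded and that the sparsity is given. Unbounded kernels and other models of sparse networks are not covered.

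The proofs use the denoising step only through its symmetry, its range $[0,1]$, and Proposition 13. Any faster map with these properties could replace it. It would also be interesting to know which other clustering domains of [9] admit such a map, since this could extend the results to hierarchies of overlapping communities.
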